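# Fine-Grained and Sharp Gap-Dependent Regret for Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how regret in linear Markov decision processes depends on the suboptimality gaps. Zhang, Zheng and Xue (2026) proved the bound $O((d^2H^3/\Delta_{\min}+d^6H^5)\log^3(1+dHK))$, which charges every feature direction at the smallest gap and the largest possible variance. We give a polynomial-time algorithm whose leading regret term is
$$\mathrm{Var}^\star\sum_{h=1}^H\sum_{i=1}^d\frac{i+\log K}{\Delta_h^{(i)}},$$
up to logarithmic factors that do not involve $K$. Here $\mathrm{Var}^\star\le H^2$ is a total variance, and $\Delta_h^{(i)}\ge\Delta_{\min}$ is the gap one must tolerate to reach $i$ independent features at step $h$. The coefficient of $1/\Delta_{\min}$ is thus governed by the dimension of near-optimal play, which can be far below $d$. We also prove a lower bound for all algorithms. For $e^{-d}\le\Delta\le(dH)^{-4}$ and $K$ above a polynomial threshold, the two bounds determine the minimax regret under $\Delta_{\min}\ge\Delta$ up to a universal constant: it is $\Theta(dH^3(d+\log K)\log(1/\Delta)/\Delta)$.

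## 1 Introduction

In reinforcement learning (RL), an agent learns to act from the transitions it observes. For state spaces too large to enumerate, a basic model is the linear Markov decision process (MDP) of Jin et al. (2020). With feature dimension $d$, horizon $H$ and a large number $K$ of episodes, its worst-case regret is $\tilde\Theta(d\sqrt{H^3K})$ (Zhou et al., 2021; Agarwal et al., 2023; He et al., 2023).

Much smaller regret is possible when every suboptimal action loses at least $\Delta_{\min}>0$. He et al. (2021a) obtained $\tilde O(d^3H^5/\Delta_{\min})$. Papini et al. (2021), under a condition on the features, and Zhang et al. (2024) gave high-probability bounds that do not grow with $K$. Zhang, Zheng and Xue (2026) then showed that LSVI-UCB++ (He et al., 2023) has expected regret
$$O\big(d^2H^3\iota^3/\Delta_{\min}+d^6H^5\iota^3\big),\qquad \iota=\log(1+dHK).\tag{1}$$
They also proved the general lower bound $\Omega(dH^3\log K/\Delta_{\min})$ and left the discrepancy open.

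Tabular theory is more precise. There, each suboptimal state-action pair is charged according to its own gap (Simchowitz and Jamieson, 2019), and a variance replaces the factor $H^2$ (Chen et al., 2025). In (1), a single near-tie makes all $d$ directions expensive. We therefore ask:

> *Which directions of a linear MDP must be paid for at which gap, and what is the exact price in the worst case?*

**Our contributions.** Write $\ell=\log(2dH^2/\Delta_{\min})$, which does not depend on $K$.

(i) **A fine-grained, variance-dependent upper bound.** Theorem 3.1 charges the $i$-th direction at step $h$ only $\mathrm{Var}^\star(i+\log K)/\Delta_h^{(i)}$, up to a factor $\ell\log(2d)$. If near-optimal play spans $q$ dimensions, the factor $d^2$ multiplying $1/\Delta_{\min}$ becomes $q(q+\log K)$. To our knowledge this is the first bound of this kind for linear MDPs.

(ii) **An improvement without extra structure.** On every instance, the leading term is $O(dH^3(d+\log K)\ell/\Delta_{\min})$. Regret grows as $\log K$ instead of $\log^3K$, and the polynomial $d^6H^5$ drops to $d^4H^4$.

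(iii) **A lower bound matching up to a constant.** Theorem 3.2 shows that the term $d^2$ and the extra factor $\log(1/\Delta_{\min})$ are both necessary for all algorithms. Hence neither (1) nor the earlier general lower bound is the true rate.

| Result | Leading term of the expected regret |
|---|---|
| LSVI-UCB (He et al., 2021a) | $\tilde O(d^3H^5/\Delta_{\min})$ |
| Cert-LSVI-UCB (Zhang et al., 2024) | $\tilde O(d^3H^5\log K/\Delta_{\min})$ |
| LSVI-UCB++ (Zhang, Zheng and Xue, 2026) | $O(d^2H^3\iota^3/\Delta_{\min})$ |
| Theorem 3.1, fine-grained | $O\big(\ell\log(2d)\,\mathrm{Var}^\star\sum_{h,i}(i+\log K)/\Delta_h^{(i)}\big)$ |
| Theorem 3.1, minimum gap only | $O\big(\ell\,\mathrm{Var}^\star dH(d+\log K)/\Delta_{\min}\big)$ |

*Table 1: Gap-dependent guarantees for linear MDPs.*

(iv) **Technical novelty.** The upper bound uses a regression that forgets old data in proportion to the leverage of new data. Its squared confidence radius is $O(\text{rank}+\log K)$ under adaptive sampling. We run it at nested accuracy levels, arranged so that fine levels receive data only from near-optimal play. The lower bound reuses each coordinate at many scales while keeping a gap at every state.

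## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, $\|x\|_\Sigma^2=x^\top\Sigma x$ and $[x]_+=\max\{x,0\}$. Truncation to $[0,H]$ is written $[x]_{[0,H]}$. The letters $c,C$ denote positive universal constants.

**Episodic MDPs.** We use the model of Zhang, Zheng and Xue (2026). The state space is measurable, the action set is finite, and the rewards $r_h(s,a)\in[0,1]$ are known. A possibly adaptive adversary picks each initial state from a set $\mathcal S_1$, which may be the whole state space. The mean and variance of $f(s')$ under $s'\sim\mathbb P_h(\cdot|s,a)$ are $\mathbb P_{s,a,h}f$ and $\mathbb V_{s,a,h}f$.

**Policies, values and gaps.** Policies may depend on the history, in both our upper and lower bounds. Let $V^\star_h,Q^\star_h$ be the optimal value functions. The gap is $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$, and $\Delta_{\min}\in(0,H]$ is the infimum of the positive gaps. With $T=HK$, the regret $\operatorname{Regret}(T)=\sum_k(V_1^\star-V_1^{\pi^k})(s_1^k)$ satisfies
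$$\mathbb E[\operatorname{Regret}(T)]=\mathbb E\sum_{k,h}\Delta_h(s_h^k,a_h^k).$$

**Linear MDPs.** We assume $\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\theta_h(\cdot)\rangle$. The features are known and satisfy $\|\phi\|_2\le1$. The signed measures are unknown and satisfy $\|\theta_h(B)\|_2\le\sqrt d$ for all measurable $B$. Thus $\mathbb P_{s,a,h}f=\phi(s,a)^\top w_h(f)$ with $w_h(f)=\int f\,d\theta_h$. Integrating over level sets gives $\|w_h(f)\|_2\le2\sqrt d\,\|f\|_\infty$.

**Definition 2.1 (Gap spectrum).** For $x\ge0$, let $E_h(x)$ be the smallest linear subspace with the following property. For every policy and every $s_1\in\mathcal S_1$, almost surely on the event $\{\Delta_t(s_t,a_t)\le x\text{ for all }t\le h\}$, we have $\phi(s_h,a_h)\in E_h(x)$. Define
$$\Delta_h^{(i)}=\inf\{x\ge\Delta_{\min}:\dim E_h(x)\ge i\},\qquad\inf\emptyset=\infty.$$

Features are nonzero, so $\Delta_{\min}=\Delta_h^{(1)}\le\dots\le\Delta_h^{(d)}$.

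**Definition 2.2 (Total variance).**
$$\mathrm{Var}^\star=\sup_{\pi,h,s}\ \mathbb E^\pi\Big[\sum_{t\ge h}\mathbb V_{s_t,a_t,t}V^\star_{t+1}\,\Big|\,s_h=s\Big].$$

If all optimal values are at most $B$, then $\mathrm{Var}^\star\le B^2$. Indeed, $F(x)=2Bx-x^2$ increases on $[0,B]$, so $\mathbb V_{s,a,h}V^\star_{h+1}\le F(V_h^\star(s))-\mathbb P_{s,a,h}F(V_{h+1}^\star)$, and this telescopes. In particular, $\mathrm{Var}^\star\le H^2$.

## 3 Theoretical Guarantees

### 3.1 Algorithm

Assume $K\ge3H$, since otherwise the regret is at most $3H^2$ and our upper bound is trivial. There are $J=\lceil\log_2(HK)\rceil\le K$ levels. Set
$$\delta_j=2^{-j}H,\qquad\epsilon_j=4^{-j-2},\qquad\ell_j=\log(dH/\epsilon_j),\qquad\lambda=\frac{\log K}{dH^2},$$
$$\beta_n^2=72(n+8\log K),\qquad\bar\beta_j^2=C_0(\log K+d^3H\ell_j^4),\qquad\kappa_{j,n}=\bar\beta_j^2/\beta_n^2.$$
The universal constant $C_0$ is large. In particular, $\kappa_{j,n}\ge2$ for $n\le d+1$.

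**Regressions.** Each step $h$ and level $j$ has its own list of samples $(\phi_i,s_i')$ with weights $\omega_i$, initially empty. The list determines
$$n=1+\dim\operatorname{span}\{\phi_i\},\qquad\Sigma=\lambda I+\sum_i\omega_i\phi_i\phi_i^\top,\qquad\hat w(f)=\Sigma^{-1}\sum_i\omega_i\phi_if(s_i').$$
At a pair with feature $\phi$, the prediction is $\hat{\mathbb P}f=\phi^\top\hat w(f)$ and the bonus is $b=\beta_n\|\phi\|_{\Sigma^{-1}}$. We write $\hat{\mathbb P}^j_{k,h}$ and $b^j_{k,h}$ for these objects at the start of episode $k$.

**Value estimates.** Level $j$ keeps upper and lower estimates $Q^j_{k,h}$ and $\check Q^j_{k,h}$, which equal $H$ and $0$ respectively when $j=0$ or $k=0$. Their difference is the width $W^j_{k,h}$. Their maxima over actions are $V^j_{k,h}$ and $\check V^j_{k,h}$, both zero at step $H+1$.

**Storing a sample.** To store a transition of episode $k$ in regression $(h,j)$, put $V=V^j_{k,h+1}$ and $\check V=\check V^j_{k,h+1}$. Before changing the list, compute at the visited pair
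$$v=\Big[\hat{\mathbb P}V^2-\big([\hat{\mathbb P}\check V]_{[0,H]}\big)^2\Big]_++2\kappa_{j,n}H\Big([\hat{\mathbb P}(V-\check V)]_++4b\Big),\tag{2}$$
$$u=\|\phi\|^2_{\Sigma^{-1}}/v,\qquad\gamma=1-\frac{u}{4n}.$$
Append the sample with weight $1/v$, then multiply all weights in the list by $\gamma$. We call $u$ the leverage of the sample. None of $v,u,\gamma$ depends on the next state.

**Algorithm 1.** For $k=1,\dots,K$:

1. For $j=1,\dots,J$, *refresh* level $j$ if any of the following holds: $k=1$; level $j-1$ was just refreshed; or the leverages stored at level $j$ since its last refresh, over all steps, sum to more than $1$. A refresh sets, for $h=H,\dots,1$,
$$Q^j_{k,h}=\min\Big\{Q^j_{k-1,h},\ Q^{j-1}_{k,h},\ \big[r_h+\hat{\mathbb P}^j_{k,h}V^j_{k,h+1}+b^j_{k,h}\big]_{[0,H]}\Big\},$$
$$\check Q^j_{k,h}=\max\Big\{\check Q^j_{k-1,h},\ \check Q^{j-1}_{k,h},\ \big[r_h+\hat{\mathbb P}^j_{k,h}\check V^j_{k,h+1}-b^j_{k,h}\big]_{[0,H]}\Big\}.$$
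A level that is not refreshed keeps its estimates.
2. Set $j_0^k=J$. For $h=1,\dots,H$:
   - Play an action $a_h^k$ maximizing $Q_{k,h}^{j^k_{h-1}}(s_h^k,\cdot)$.
   - Let $j_h^k$ be the smallest $j<j_{h-1}^k$ with $W^j_{k,h}(s_h^k,a_h^k)>\delta_j$. If there is none, let $j_h^k=j_{h-1}^k$.
   - With $j=j_h^k$, store the transition in regression $(h,j)$ if $b^j_{k,h}(s_h^k,a_h^k)>\epsilon_j$.

The intervals $[\check Q^j_{k,h},Q^j_{k,h}]$ shrink in both $j$ and $k$. Estimates are evaluated only at visited states, so the running time is polynomial in $d,H,K$ and the number of actions. The algorithm needs no knowledge of the gaps or the variance.

### 3.2 Gap-Dependent Regret Upper Bound

**Theorem 3.1.** For every linear MDP, with $\ell=\log(2dH^2/\Delta_{\min})$, Algorithm 1 satisfies
$$\begin{aligned}\mathbb E[\operatorname{Regret}(T)]\le{}&C\ell\,\mathrm{Var}^\star\min\left\{\log(2d)\sum_{h=1}^H\sum_{i=1}^d\frac{i+\log K}{\Delta_h^{(i)}},\ \frac{dH(d+\log K)}{\Delta_{\min}}\right\}\\&+C\big(dH^3\ell^3\log K+d^4H^4\ell^7\big).\end{aligned}$$
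Without any gap assumption, its expected regret is $\tilde O(d\sqrt{H\,\mathrm{Var}^\star K}+d^4H^4)$.

The proof is in Appendix E. The last statement shows that Algorithm 1, like LSVI-UCB++, is nearly minimax optimal.

The theorem implies the bound (1) for Algorithm 1 in every regime. If $\Delta_{\min}<1/K$, then (1) follows from the trivial bound $HK$. Otherwise $\ell=O(\iota)$, and our first line is $O(d^2H^3\iota^2/\Delta_{\min})$. Our second line is $O(d^5H^5\iota)$ if $\Delta_{\min}\ge(2dH)^{-4}$, and $O(d^2H^3\iota/\Delta_{\min})$ if not.

The gain can be polynomial. If $\dim E_h(1)\le q$ for all $h$, the coefficient of $1/\Delta_{\min}$ is $q(q+\log K)H\,\mathrm{Var}^\star$ up to logarithms, however large $d$ is. If the transitions are deterministic, the first line vanishes. For one-hot features,
$$\sum_i1/\Delta_h^{(i)}\le\sum_{s,a}1/\max\{\Delta_h(s,a),\Delta_{\min}\},$$
so the leading coefficient of $\log K$ has the familiar tabular form.

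### 3.3 A General Gap-Dependent Regret Lower Bound

**Theorem 3.2.** Let $d\ge16$, $H\ge4$, $0<\sigma\le H$, $0<\Delta\le\sigma/256$ and $K\ge(dH\sigma^2/\Delta^2)^3$. For every algorithm, there are a finite $d$-dimensional linear MDP with $\Delta_{\min}\ge\Delta$ and $\mathrm{Var}^\star\le\sigma^2$, and a fixed sequence of initial states, such that
$$\mathbb E[\operatorname{Regret}(T)]\ge c\,\frac{d\sigma^2(d+\log K)}{\Delta}\max\Big\{H\min\Big\{d,\log\frac\sigma\Delta\Big\},\ \log\frac\sigma\Delta\Big\}.$$

The $\log K$ term needs only two actions, while the $d^2$ term uses exponentially many in $d$. Both constructions vary the initial state.

**Corollary 3.3.** Let $d\ge16$, $H\ge4$ and $1\le\sigma\le H$. Consider linear MDPs with $\mathrm{Var}^\star\le\sigma^2$; for $\sigma=H$ this is no restriction.

(a) If $e^{-d}\le\Delta\le(dH)^{-4}$ and $K\ge(dH\sigma^2/\Delta^2)^3$, the minimax expected regret subject to $\Delta_{\min}\ge\Delta$ is, up to universal constants,
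$$\frac{dH\sigma^2(d+\log K)\log(1/\Delta)}{\Delta}.$$

(b) Let $0<x_1=\dots=x_{16}\le\dots\le x_d\le\sigma/256$ and $K\ge(dH\sigma^2/x_1^2)^3$. The minimax expected regret subject to $\Delta_h^{(i)}\ge x_i$ for all $h,i$ is at least
$$\frac{cH\sigma^2}{\log d}\sum_{i=1}^d\frac{i+\log K}{x_i}.$$

Part (b) shows that the fine-grained leading term is optimal for every such spectrum, up to logarithms free of $K$. Both results are proved in Appendix F.

## 4 Proof Sketch of Theorem 3.1

**Forgetting controls the radius.** In ordinary ridge regression, each sample adds about its leverage $u$ to the squared error $\|\hat w-w\|_\Sigma^2$. These increments sum to a log-determinant. Discounting by $1-u/(4n)$ cancels them once the squared error exceeds a multiple of $n$. The discount costs only a constant fraction of the growth of $\log\det\Sigma$, so the elliptical potential argument survives (Lemmas B.2 and C.1).

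**Fine levels have low rank.** The gap of the chosen action is at most its width at every coarser level. An episode can therefore be at level $j$ only if all its gaps so far are at most $\delta_{j-1}$. Regression $(h,j)$ then sees only features in $E_h(\delta_{j-1})$. Both its squared radius and its total leverage scale with the dimension of that space.

**The bonuses bound themselves.** Let $S$ be the expected total bonus at levels $j$ with $\delta_{j-1}\ge\Delta_{\min}$. The regret is $O(S+1)$. Dropping to level $j$ requires width above $\delta_j$, which future bonuses must pay for. Hence this happens in $O(S/\delta_j)$ episodes in expectation, each contributing variance at most $\mathrm{Var}^\star$ (Lemma E.1). Cauchy–Schwarz then bounds $S$ by a multiple of $\sqrt S$.

## 5 Conclusion

We have bounded regret in linear MDPs by the gap spectrum and the total variance, and found the minimax rate up to a constant for $e^{-d}\le\Delta\le(dH)^{-4}$. For smaller gaps, our bounds differ by a factor $O(\min\{H,\log(1/\Delta)/d\})$. We do not claim that the additive terms or the factor $\log(2d)$ are optimal. It also remains open whether the factor $\log(1/\Delta)$ is needed when the initial state is fixed.

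# Appendix

Appendix A discusses earlier work. Appendices B–D prepare the upper bound, Appendix E proves it, and Appendix F proves the lower bounds.

## A Related Work

**Near-optimal RL.** From LSVI-UCB++ (He et al., 2023) we take monotone upper and lower estimates, rare updates, and the splitting of a target into $V^\star$ and a small remainder. Weights that combine variance and uncertainty appear in Zhou and Gu (2022). Accuracy levels go back to Auer (2002), and He et al. (2021b) and Zhang et al. (2024) use them in linear MDPs. Agarwal et al. (2023) change the guiding value function within an episode.

Discounted regression is standard for drifting parameters (Fortescue et al., 1981; Russac et al., 2019). We use it in a stationary problem to avoid the log-determinant in the radius of Abbasi-Yadkori et al. (2011). The rate of forgetting is modelled on the dilation step of the ellipsoid method.

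**Gap-dependent RL.** Definition 2.1 is a linear counterpart of the per-pair gaps of Simchowitz and Jamieson (2019). Dann et al. (2021) stressed that states avoided by optimal policies should cost less. Definition 2.2 is a variant of the conditional total variance of Chen et al. (2025). Lemma E.1 adapts the random-suffix argument of Zhang, Zheng and Xue (2026), with observable level changes in place of the first positive gap.

**Lower bounds.** Oh and Lee (2026) prove $\Omega(d^2/\Delta)$ for linear bandits. Li et al. (2019) use contexts of growing scale to gain a logarithm in worst-case bandit regret. Foster et al. (2020) relate logarithmic regret under adversarial contexts to the eluder dimension. Our waiting states follow Zhang, Zheng and Xue (2026), and bounding information by prediction regret is in the spirit of Yang and Barron (1999).

## B Auxiliary Lemmas

**Lemma B.1 (Standard facts).**

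(a) (Bretagnolle–Huber.) For any event $A$, $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

(b) (Fano.) For laws $P_1,\dots,P_M,Q$ and any estimator $\hat\imath$,
$$\frac1M\sum_iP_i(\hat\imath=i)\le\frac{\max_i\mathrm{KL}(P_i\|Q)+\log2}{\log M}.$$

(c) (Zinkevich, 2003.) Run projected gradient descent on the unit ball from $z_1=0$, with step size $\eta$ and convex losses $f_t$. For every $z$ in the ball,
$$\sum_t\big(f_t(z_t)-f_t(z)\big)\le\frac1{2\eta}+\frac\eta2\sum_t\|\nabla f_t(z_t)\|_2^2.$$

Put $\zeta_j=\epsilon_j/(32\sqrt{d\ell_j})$. Note that $\beta_n^2/\lambda\le720d^2H^2$ for $n\le d+1$.

**Lemma B.2.** The following hold for regression $(h,j)$ at all times, on every sample path.

(a) Each stored sample has $u\le1$, and the updated matrix satisfies $\Sigma^+\preceq(1+u)\Sigma$.

(b) If the stored features have rank $q$, their total leverage $U$ is at most $25q\ell_j$.

(c) If $\|g\|_\infty\le\zeta_j$, then $\|\hat w(g)-w_h(g)\|_\Sigma\le\beta_n/3$.

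*Proof.* (a) We have $v\ge8H\bar\beta_j\|\phi\|_{\Sigma^{-1}}$ and $\|\phi\|_{\Sigma^{-1}}\le\sqrt dH$, so $u\le1$. Moreover,
$$\Sigma^+=\gamma(\Sigma+\phi\phi^\top/v)+(1-\gamma)\lambda I\preceq\Sigma+\phi\phi^\top/v\preceq(1+u)\Sigma.\tag{3}$$

(b) The stored features, including the new one, span at most $n$ dimensions. On the orthogonal complement, both $\Sigma$ and $\Sigma^+$ equal $\lambda I$. Thus (3) gives $\det\Sigma^+\ge\gamma^n(1+u)\det\Sigma$. Since $n\log\gamma\ge-u/3$ and $\log(1+u)\ge u\log2$, the log-determinant grows by at least $u/3$.

Next, $\omega_i\le1/v_i\le u_i\beta_n^2/\epsilon_j^2$, because stored samples have bonus above $\epsilon_j$ and the radius never decreases. For $q\ge1$ and $x=U/q$, the trace–determinant inequality gives
$$x\le3\log\Big(1+\frac{\sum_i\omega_i}{q\lambda}\Big)\le6\ell_j+3\log(1+720x)\le6\ell_j+\frac x2+23.$$
As $\ell_j\ge4$, we get $x\le25\ell_j$.

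(c) The vector $\hat w(g)$ minimizes $F(w)=\lambda\|w\|_2^2+\sum_i\omega_i(\phi_i^\top w-g(s_i'))^2$. Hence
$$\|\hat w(g)-w_h(g)\|^2_\Sigma\le F(w_h(g))\le4\zeta_j^2\Big(\lambda d+\sum_i\omega_i\Big)\le\frac{104\,\zeta_j^2\beta_n^2d\ell_j}{\epsilon_j^2}\le\frac{\beta_n^2}9.\qquad\square$$

## C Probability Events

Write $\mathbb P_i,\mathbb V_i$ for the mean and variance at the state-action pair of stored sample $i$.

**Lemma C.1.** Fix $(h,j)$, an integer $n\in[d+1]$, a number $\alpha\in\{1,\kappa_{j,n}\}$ and a function $g$ with $\|g\|_\infty\le H$. With probability at least $1-K\exp(n-\alpha(n+7\log K))$, the following holds at the start of every episode. If the stored features have rank less than $n$, and every stored sample satisfies $\alpha\mathbb V_ig\le v_i$, then
$$\|\hat w(g)-w_h(g)\|_\Sigma\le\beta_n/3.$$

*Proof.* Let $\xi=\hat w(g)-w_h(g)$ and $Z=\alpha\|\xi\|_\Sigma^2$. Initially $Z=z_0:=\alpha\lambda\|w_h(g)\|_2^2\le4\alpha\log K$. Freeze $Z$ once it exceeds $\alpha\beta_n^2/9$, once the rank reaches $n$, or just before storing a sample with $\alpha\mathbb V_ig>v_i$. Each decision is made before the next state is drawn.

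Consider an update before freezing. Its discount is $\gamma=1-u/(4n')$ for some $n'\le n$. Define
$$p=\sqrt{\alpha/v}\;\phi^\top\xi,\qquad\eta=\sqrt{\alpha/v}\,\big(g(s')-\mathbb Pg\big).$$
Conditionally on the past, $\mathbb E\eta=0$ and $\mathbb E\eta^2\le1$. Since $\kappa_{j,n'}\beta_{n'}\ge\kappa_{j,n}\beta_n$, equation (2) gives $v\ge8\alpha H\beta_n\|\phi\|_{\Sigma^{-1}}$. Together with $\|\xi\|_\Sigma\le\beta_n/3$, this yields $|p\eta|\le1$ and $u\eta^2\le1$.

The error evolves as
$$\Sigma^+\xi^+=\gamma\Big(\Sigma\xi+\phi\,\frac{g(s')-\mathbb Pg}v\Big)-(1-\gamma)\lambda w_h(g).$$
The map $(x,A)\mapsto x^\top A^{-1}x$ is jointly convex. Combining this with (3) and the Sherman–Morrison formula,
$$Z^+\le\gamma\Big(Z+X-\frac{p^2}{1+u}\Big)+(1-\gamma)z_0,\qquad X=\frac{2p\eta+u\eta^2}{1+u}.$$
Here $|X|\le3$, $\mathbb EX\le u$ and $\mathbb EX^2\le8p^2/(1+u)+2u$. Take $t=\gamma/8$ and use $e^y\le1+y+y^2$ for $y\le1$. Then
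$$\mathbb E\exp\Big(tX-\frac{tp^2}{1+u}\Big)\le e^{tu+2t^2u}\le e^{u/4}\le e^{(1-\gamma)n}.$$
Consequently,
$$\mathbb Ee^{Z^+/8}\le\exp\big(\gamma Z/8+(1-\gamma)(n+z_0/8)\big)\le e^{Z/8}+e^{n+z_0/8}.$$
At most $K-1$ updates precede episode $K$, so the frozen process satisfies $\mathbb Ee^{Z/8}\le Ke^{n+z_0/8}$ at that time. Apply Markov's inequality at $Z/8=\alpha(n+8\log K)$. $\square$

**The value class.** By Lemma B.2(b), level $j$ is refreshed at most $1+25jdH\ell_j$ times. Levels $1,\dots,j$ together are therefore refreshed at most $M_j=\lceil26j^2dH\ell_j\rceil$ times. Let $\mathcal V_{h,j}$ consist of the functions
$$\max_a\min_{i\le M_j}\big[r_h+\phi^\top w_i+\|A_i\phi\|_2\big]_{[0,H]}\quad\text{and}\quad\max_a\max_{i\le M_j}\big[r_h+\phi^\top w_i-\|A_i\phi\|_2\big]_{[0,H]}$$
with $\|w_i\|_2,\|A_i\|_{\rm op}\le30dH$. Put $\mathcal V_{H+1,j}=\{0\}$. Choose a sup-norm $\zeta_j$-net $\mathcal N_{h,j}$ inside
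$$\Big\{f-V^\star_{h+1},\ \frac{f^2-(V_{h+1}^\star)^2}{2H}\ :\ f\in\mathcal V_{h+1,j}\Big\}.$$
Discretizing the $M_j(d+d^2)$ parameters and using $j\le\ell_j$ gives $\log|\mathcal N_{h,j}|\le Cd^3H\ell_j^4$, with $C$ independent of $C_0$. Fix $C_0$ so that this is at most $\bar\beta_j^2/200$.

**The good events.** For all $h,j$ and $n\le\min\{d+1,K\}$, apply Lemma C.1:

- with $\alpha=1$, to $V^\star_{h+1}$ and $(V^\star_{h+1})^2/(2H)$; each application fails with probability at most $K^{-6}$;
- with $\alpha=\kappa_{j,n}$, to every $g\in\mathcal N_{h,j}$; each application fails with probability at most $K^{-6}e^{-\bar\beta_j^2/200}$.

Let $\mathcal E_k$ be the event that all these implications hold at episodes $1,\dots,k$. The events decrease in $k$, and $\mathcal E_k$ is determined before episode $k$ starts. A union bound gives $\Pr(\mathcal E_K^c)\le3HJK\cdot K^{-6}\le K^{-3}$.

## D Properties of Value Function Estimates

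**Lemma D.1.** On $\mathcal E_k$, the following hold for all $h,j$ and $(s,a)$. We abbreviate $V=V^j_{k,h+1}$, $\check V=\check V^j_{k,h+1}$, $b=b^j_{k,h}(s,a)$ and $\kappa=\kappa_{j,n}$, with $n$ at its current value.

(a) $\check Q^j_{k,h}\le Q^\star_h\le Q^j_{k,h}$.

(b) The quantity (2) satisfies
$$\mathbb VV^\star_{h+1}+2\kappa H\big(\mathbb P(V-\check V)+b\big)\le v\le\mathbb VV^\star_{h+1}+\kappa H\big(3\mathbb P(V-\check V)+14b\big).$$

(c) $Q^j_{k,h}\le r_h+\mathbb PV+4b$ and $\check Q^j_{k,h}\ge r_h+\mathbb P\check V-4b$.

*Proof.* We induct on increasing $k$, then increasing $j$, then decreasing $h$. Along with (a) and (b), we prove that $V^j_{k,h},\check V^j_{k,h}\in\mathcal V_{h,j}$ and that
$$\|\hat w(f)-w_h(f)\|_\Sigma\le\beta_n\qquad\text{for }f\in\{V,\check V,V^2/(2H)\}.\tag{4}$$

*Proof of (4).* Write $f=f^\star+g$, where $f^\star$ is $V^\star_{h+1}$ in the first two cases and $(V^\star_{h+1})^2/(2H)$ in the third. The map $x\mapsto x^2/(2H)$ is 1-Lipschitz on $[0,H]$. By (b) at earlier episodes, every stored sample therefore has $\mathbb V_if^\star\le v_i$.

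Let $V_i,\check V_i,b_i,\kappa_i$ be the quantities used when sample $i$ was stored. Part (a) at step $h+1$ and monotonicity give $|g|\le V-\check V\le V_i-\check V_i$. Also $\kappa\le\kappa_i$ and $\zeta_j^2\le b_i$. Choose $g'\in\mathcal N_{h,j}$ within $\zeta_j$ of $g$. Then
$$\kappa\mathbb V_ig'\le2\kappa_i(\mathbb P_ig^2+\zeta_j^2)\le2\kappa_iH\big(\mathbb P_i(V_i-\check V_i)+b_i\big)\le v_i.$$
On $\mathcal E_k$, the errors for $f^\star$ and $g'$ are each at most $\beta_n/3$. Lemma B.2(c) gives the same bound for $g-g'$. Linearity proves (4).

*Part (a).* By (4), the predictions for $V$ and $\check V$ are accurate to within $b$. Hence each new upper candidate is at least $Q_h^\star$, and each new lower candidate is at most $Q_h^\star$. The candidates use $A=\beta_n\Sigma^{-1/2}$, with $\|A\|_{\rm op}\le27dH$, and vectors of norm at most $2\sqrt dH+27dH$. This also gives membership in $\mathcal V_{h,j}$.

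*Part (b).* By (4), the first term of (2) is within $4Hb$ of $\mathbb PV^2-(\mathbb P\check V)^2$. Since $\check V\le V^\star_{h+1}\le V$, the latter lies between $\mathbb VV^\star_{h+1}$ and $\mathbb VV^\star_{h+1}+2H\mathbb P(V-\check V)$. Also $[\hat{\mathbb P}(V-\check V)]_+$ is within $2b$ of $\mathbb P(V-\check V)$. Both inequalities now follow from $\kappa\ge2$.

*Part (c).* Let $k'\le k$ be the last refresh of level $j$. The estimates have not changed since then, so (4) at $k'$ gives (c) with $2b^j_{k',h}$ in place of $4b$. The leverages stored since $k'$ sum to at most $1$. By Lemma B.2(a), $\Sigma$ has grown by at most a factor $e$. The radius has not decreased, so $b^j_{k',h}\le\sqrt e\,b\le2b$. $\square$

## E Proof of Theorem 3.1

Let $j^\star$ be the smallest $j\in[J]$ with $\delta_j<\Delta_{\min}$, or $J$ if there is none. For $j\le j^\star$ we have $\delta_{j-1}\ge\Delta_{\min}$ and $j\le\ell_j\le C\ell$.

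At the pair visited at $(k,h)$, with $j=j_h^k$, put
$$b_h^k=b^j_{k,h},\qquad G_h^k=\mathbb P\big(V^j_{k,h+1}-\check V^j_{k,h+1}\big),\qquad\nu_h^k=\mathbb VV^\star_{h+1}.$$
For an array $X=(X_h^k)$, write
$$\langle X\rangle_j=\mathbb E\sum_{k,h}\mathbb I[\mathcal E_k,\ j_h^k=j]\,X_h^k.$$
Define $S=\sum_{j\le j^\star}\langle b\rangle_j<\infty$ and $L_j=\sum_k\Pr(\mathcal E_k,\ j_H^k\le j)$.

**Lemma E.1.** On $\mathcal E_k$, if $j_h^k=j$, then $\Delta_t(s_t^k,a_t^k)\le\delta_{j-1}$ for all $t\le h$. Moreover, $\mathbb E[\operatorname{Regret}(T)]\le4S+1$, and for $j\le j^\star$,
$$\delta_jL_j\le8S+1,\qquad\langle G\rangle_j\le8HS,\qquad\langle\nu\rangle_j\le\mathrm{Var}^\star L_j.$$

*Proof.* Work on $\mathcal E_k$, drop the index $k$, and write $\Delta_t=\Delta_t(s_t,a_t)$. The first claim is trivial for $j=1$. For $j\ge2$ and $t\le h$, we have $j_{t-1}\ge j_t\ge j$. Greediness, Lemma D.1(a), nesting and the level rule give
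$$\Delta_t\le W_t^{j_{t-1}}(s_t,a_t)\le W_t^{j-1}(s_t,a_t)\le\delta_{j-1}.$$

Let $\mathbb E_h$ condition on the history through $a_h$, which determines $j_h$. Define
$$Y_h=W_h^{j_h}(s_h,a_h),\qquad O_h=V_h^{j_{h-1}}(s_h)-V_h^\star(s_h)\ge0,$$
both zero at $h=H+1$. The action $a_{h+1}$ is greedy for level $j_h$, and $j_{h+1}\le j_h$. Hence $G_h\le\mathbb E_hY_{h+1}$. Nesting also gives $O_h+\Delta_h\le(Q_h^{j_h}-Q_h^\star)(s_h,a_h)$. Lemma D.1(c) now yields
$$Y_h\le\mathbb E_hY_{h+1}+8b_h,\qquad O_h+\Delta_h\le\mathbb E_hO_{h+1}+4b_h.$$
Iterating,
$$\max\{Y_h,G_h\}\le8\,\mathbb E_h\sum_{t\ge h}b_t,\qquad\mathbb E_h\sum_{t\ge h}\Delta_t\le4\,\mathbb E_h\sum_{t\ge h}b_t.\tag{5}$$

Let $\tau_j$ be the first step with $j_h\le j$, or $H+1$ if there is none. It is a stopping time. For $j\le j^\star$, all bonuses from $\tau_j$ onward are counted in $S$.

Before $\tau_{j^\star}$, every gap is below $\Delta_{\min}$ and hence zero; if $j^\star=J$, there are no such steps. Apply the second inequality of (5) at $\tau_{j^\star}$ and sum over episodes. This bounds the expected regret by $4S+HK\Pr(\mathcal E_K^c)\le4S+1$.

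For $j<J$, the level drops at $\tau_j$ whenever $\tau_j\le H$, so $Y_{\tau_j}>\delta_j$. Then (5) gives $\delta_jL_j\le8S$. For $j=J$, we have $\delta_JL_J\le\delta_JK\le1$.

Applying (5) on $\{j_h=j\}$ for each $h$ gives $\langle G\rangle_j\le8HS$. Applying Definition 2.2 from $\tau_j$ onward gives the last bound. $\square$

**Proof of Theorem 3.1.** We may assume $S\ge1$, so that $L_j\le9S/\delta_j$. Let $u_h^k$ be the leverage of the sample at $(k,h)$, or zero if it is not stored. Let $\beta_h^k$ be the radius used in $b_h^k$.

*Step 1: leverage.* The episodes in which $\mathcal E_k$ holds form an initial segment. By Lemma E.1, the features stored in regression $(h,j)$ during this segment lie almost surely in $E_h(\delta_{j-1})$. Put $q_h=\dim E_h(\delta_{j-1})$. For $j\le j^\star$, Lemma B.2(b) gives $\langle u\rangle_j\le25dH\ell_j$ and
$$\Phi_j:=\langle\beta^2u\rangle_j\le C\ell_j\sum_hq_h(q_h+\log K)\le C\ell\sum_{h,i}(i+\log K)\,\mathbb I\big[\Delta_h^{(i)}\le2\delta_j\big].\tag{6}$$

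*Step 2: self-bounding.* An unstored sample at level $j$ has $b\le\epsilon_j$. For a stored one, Lemma D.1(b) gives
$$b^2=\beta^2uv\le\beta^2u\,\nu+\bar\beta_j^2u\,H(3G+14b).$$
Take square roots, then apply Cauchy–Schwarz and Lemma E.1:
$$\langle b\rangle_j\le\epsilon_jHL_j+\sqrt{\Phi_j\mathrm{Var}^\star L_j}+C\sqrt{dH^3\ell_j\bar\beta_j^2\,S}.\tag{7}$$
Here $\epsilon_jHL_j=2^{-j}\delta_jL_j/16\le2^{-j}\cdot9S/16$. Sum over $j\le j^\star$, absorb these terms on the left, and divide by $\sqrt S$. Since $j^\star\le C\ell$,
$$S\le C\,\mathrm{Var}^\star\Big(\sum_{j\le j^\star}\sqrt{\Phi_j/\delta_j}\Big)^2+CdH^3\ell^3\big(\log K+d^3H\ell^4\big).\tag{8}$$

*Step 3: summing the levels.* Take any numbers $0<x_{h,i}\le\Delta_h^{(i)}$ with only $m$ distinct values $y_1,\dots,y_m$. Put $A_p=\sum_{(h,i):\,x_{h,i}=y_p}(i+\log K)$. By (6), subadditivity of the square root and a geometric sum,
$$\sum_{j\le j^\star}\sqrt{\Phi_j/\delta_j}\le C\sqrt\ell\sum_p\sqrt{A_p}\sum_{j:\,\delta_j\ge y_p/2}\delta_j^{-1/2}\le C\sqrt\ell\sum_p\sqrt{A_p/y_p}.$$
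By Cauchy–Schwarz, the first term of (8) is at most
$$Cm\ell\,\mathrm{Var}^\star\sum_{h,i}\frac{i+\log K}{x_{h,i}}.$$

The choice $x_{h,i}=\Delta_{\min}$ has $m=1$ and gives the second entry of the minimum. For the first entry, round $\min\{\Delta_h^{(i)},d^2\Delta_{\min}\}$ down to the form $2^p\Delta_{\min}$. Then $m\le1+2\log_2d$ and
$$\frac1{x_{h,i}}\le\frac2{\Delta_h^{(i)}}+\frac2{d^2\Delta_{\min}}.$$
At each step $h$, the last fraction contributes at most $2(1+\log K)/\Delta_{\min}$ to the sum. This is twice the term $i=1$ in the theorem, so the gap-dependent bound follows.

For the gap-free bound, repeat the argument with $j^\star=J$, for which Lemma E.1 needs no gap assumption. In the middle term of (7), use $L_j\le K$ and $\Phi_j=\tilde O(d^2H)$. $\square$

## F Proof of Theorem 3.2

Notation here is independent of Algorithm 1. Put $d'=\lfloor d/2\rfloor$, $\rho=1/64$ and $\epsilon=16\Delta/\sigma\le1/16$. Let $N_0$ be the largest integer with $\epsilon\rho^{1-N_0}\le1/16$. Then $c\log(\sigma/\Delta)\le N_0\le\sigma/\Delta$.

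We use two layouts, each with a set $\mathcal T$ of decision steps and a number $N$ of stages:

- Layout I has $\mathcal T=\{2,\dots,\lfloor H/2\rfloor\}$ and $N=\min\{N_0,\lfloor d/4\rfloor\}$. Here $|\mathcal T|\ge H/5$.
- Layout II has $\mathcal T=\{1\}$ and $N=N_0$.

Let $B=N|\mathcal T|\sigma^2/\Delta$ and $\Lambda=dH\sigma^2/\Delta^2$, so that $K\ge\Lambda^3$. It suffices to prove the two lower bounds $cdB\log K$ and $cd^2B$ in each layout.

### F.1 The Hard Instances

There are two absorbing states $s_+,s_-$. The reward is $\sigma/H$ at $s_+$ and zero elsewhere, so $\mathrm{Var}^\star\le\sigma^2$.

Each *decision state* $x$ and action $a$ have a known scalar $o(x,a)$ and a known vector $\psi(x,a)\in\mathbb R^{d'}$, with $|o|\le1/8$ and $\|\psi\|_2\le1/16$. At a step $t\in\mathcal T$, the next state is $s_+$ with probability
$$\tfrac12+\mu_t(x,a)\in[\tfrac14,\tfrac34],\qquad\mu_t=o+\psi^\top\vartheta_t,$$
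and $s_-$ otherwise. The vector $\vartheta_t$ is unknown, with $\|\vartheta_t\|_2\le2$. At other steps the probability is $1/2$.

The episodes form $N$ consecutive stages of $n$ episodes each, and any remaining episodes start at $s_-$. In each episode of stage $j$, the learner meets one decision state. It does so at a uniformly random step $t\in\mathcal T$, and the state has a prescribed law $\nu_{j,t}$.

In Layout II, this decision state is the initial state. In Layout I, stage $j$ starts at a waiting state $y_j$. At step $t-1$, for $t\in\mathcal T$, the state $y_j$ moves to a draw from $\nu_{j,t}$ with probability $1/(\lfloor H/2\rfloor-t+1)$. Otherwise it stays put. Actions have no effect there.

**Linear structure.** Give each absorbing or waiting state its own coordinate, whose measure is that state's transition law. Add a coordinate $e_0$ and $d'$ further coordinates, and set
$$\phi(x,a)=\tfrac12(e_{s_+}+e_{s_-})+o(x,a)e_0+\psi(x,a).$$
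For $t\in\mathcal T$, the added coordinates carry the measures $(1,\vartheta_t)(\delta_{s_+}-\delta_{s_-})$. At other steps they carry zero. We use at most $d/4+3+d'\le d$ coordinates. Also $\|\phi\|_2\le1$, and $\|\theta_t(\cdot)\|_2^2\le d/4+7\le d$.

**Gaps.** Positive gaps occur only at decision states and steps in $\mathcal T$. There, a difference of $\epsilon/8$ in $\mu_t$ gives a gap of at least $(H-t)(\sigma/H)\epsilon/8\ge\Delta$.

Let $A_k(x,t)$ be the action the learner would take in episode $k$ on meeting $x$ at step $t$. It is a function of the earlier episodes and the learner's random seed.

### F.2 The $\log K$ Term

Take $n=\lfloor K/N\rfloor$ and decision states $x_{i,j}$ for $i\in[d']$ and $j\in[N]$. Let $\nu_{j,t}$ be uniform on $\{x_{i,j}:i\in[d']\}$. At $x_{i,j}$, action 1 has $(o,\psi)=(\epsilon/2,0)$ and action 2 has $(o,\psi)=(0,\epsilon\rho^{1-j}e_i)$.

In the null instance, all $\vartheta_t$ vanish and action 1 is optimal. Alternative $(i,j,t)$ changes $\vartheta_t$ to $\rho^{j-1}e_i$. Then $\mu_t(x_{i,j'},2)=\epsilon\rho^{j-j'}$, which is at most $\epsilon/64$ for $j'<j$ and at least $\epsilon$ for $j'\ge j$. All these instances therefore have $\Delta_{\min}\ge\Delta$.

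Let $R$ be the largest expected regret among them. We may assume $R\le d'B\log K$. Let $n_{ijt}$ be the expected number of plays of action 2 at $(x_{i,j},t)$ under the null. Let $D_{ijt}$ be the KL divergence from the null to alternative $(i,j,t)$ over the first $j$ stages. The chain rule and the Bernoulli bound $\mathrm{kl}(p,q)\le6(p-q)^2$, valid for $q\in[1/4,3/4]$, give
$$D_{ijt}\le6\epsilon^2\sum_{j'\le j}\rho^{2(j-j')}n_{ij't},\qquad\text{so}\qquad\sum_{i,j,t}D_{ijt}\le\frac{7\epsilon^2R}\Delta.\tag{9}$$

For each episode $k$ of stage $j$, apply Lemma B.1(a) to the event $\{A_k(x_{i,j},t)=2\}$. This event is a mistake under the null, and its complement is a mistake under the alternative. The pair $(x_{i,j},t)$ is met with probability $1/(d'|\mathcal T|)$, independently of the past. Hence
$$2R\ge\frac{n\Delta}{2d'|\mathcal T|}\,e^{-D_{ijt}}.$$
Using $n\ge K/(2N)$, $N\le\sigma/\Delta$ and the assumed bound on $R$,
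$$e^{D_{ijt}}\ge\frac{2K}{\Lambda^2\log K}\ge\frac{2K^{1/3}}{\log K}\ge K^{1/6},$$
where the last step uses $K\ge\Lambda^3\ge2^{66}$. Substituting in (9) gives
$$R\ge\frac{d'N|\mathcal T|\Delta\log K}{42\epsilon^2}\ge cdB\log K.$$
In Layout II the initial states were random. By averaging, some fixed sequence gives at least the same regret.

### F.3 The $d^2$ Term

Choose a set $\mathcal U$ of unit vectors in $\mathbb R^{d'}$ whose pairwise inner products lie in $[-1/4,1/4]$, with $L:=\log|\mathcal U|$ satisfying $\max\{\log8,cd\}\le L\le d$. By Hoeffding's inequality, $\lfloor e^{d'/64}\rfloor$ normalized random sign vectors have the required inner products with positive probability. Take the larger of such a set and the standard basis.

The action set is $\mathcal U$. For each $t\in\mathcal T$, draw $u_{t,1},\dots,u_{t,N}$ independently and uniformly from $\mathcal U$, and set $\vartheta_t=\sum_j\rho^{j-1}u_{t,j}$. The decision states are all sequences $x=(u'_1,\dots,u'_{j-1})\in\mathcal U^{j-1}$ with $j\in[N]$. At such a state,
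$$\psi(x,a)=\epsilon\rho^{1-j}a,\qquad o(x,a)=-\psi(x,a)^\top\sum_{i<j}\rho^{i-1}u_i'.$$
Let $\nu_{j,t}$ be the point mass at $(u_{t,1},\dots,u_{t,j-1})$.

**Every state has a gap.** Put $u_i'=0$ for $i\ge j$, and let $i\le j$ be the first index with $u_i'\ne u_{t,i}$. Then
$$\mu_t(x,a)=\epsilon\rho^{i-j}\langle a,\,u_{t,i}-u_i'+z\rangle,\qquad\|z\|_2\le2/63.$$
The product $\langle a,u_{t,i}-u_i'\rangle$ is at least $3/4$ for $a=u_{t,i}$ and at most $1/2$ for every other action. So $u_{t,i}$ is optimal with margin at least $\epsilon(1/4-4/63)\ge\epsilon/8$. Thus $\Delta_{\min}\ge\Delta$, unreachable states included. At the state actually met in stage $j$, the optimal action is $u_{t,j}$.

**Information.** Take $n=\lfloor|\mathcal T|L^2/(900\epsilon^2)\rfloor$. Then $n\ge1$ and $Nn\le\Lambda^2\le K$. Fix $(t,j)$ and all hidden vectors except $u=u_{t,j}$. Let $P_u$ be the joint law of the seed and the first $j$ stages.

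During these stages, only the transitions out of decision states at step $t$ depend on $u$. Their probabilities are affine in $u$ and stay in $[1/4,3/4]$ for all $u$ in the unit ball. Hence the negative log-likelihood of such a transition in stage $j'\le j$ is convex in $u$, with gradient norm at most $4\epsilon\rho^{j-j'}$. Each stage contains $n/|\mathcal T|$ of them in expectation. The expected sum of squared gradient norms is therefore at most $G^2:=25\epsilon^2n/|\mathcal T|$.

Define a law $Q$ by running the same interaction, but drawing each such transition with $u$ replaced by the current iterate of gradient descent on the previous losses, with step size $1/G$. This law does not depend on $u$. Moreover, $\log(dP_u/dQ)$ equals the regret of gradient descent against $u$. Lemma B.1(c) gives
$$\mathrm{KL}(P_u\|Q)\le G\le L/6.$$

By Lemma B.1(b), in every episode of stage $j$, the action the learner would take at step $t$ equals $u$ with probability at most $1/6+1/3=1/2$. The regret averaged over the hidden vectors is thus at least $Nn\Delta/2\ge cd^2B$. Some instance attains this average, which completes the proof of Theorem 3.2. $\square$

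### F.4 Proof of Corollary 3.3

(a) In the stated range, $\min\{d,\log(\sigma/\Delta)\}\ge\log(1/\Delta)$, so Theorem 3.2 gives the lower bound. For the upper bound, $\ell\le2\log(1/\Delta)$ and $d^2H^3\ell^6\le\Delta^{-3/4}\ell^6\le C/\Delta$. Both additive terms of Theorem 3.1 are therefore $O(dH(d+\log K)\ell/\Delta)$. The second entry of the minimum gives the claim.

(b) For $16\le q\le d$, apply Theorem 3.2 in dimension $q$ with gap $x_q$, and pad the features with zeros. The resulting instance has $\Delta_h^{(i)}\ge x_q\ge x_i$ for $i\le q$, and $\Delta_h^{(i)}=\infty$ for $i>q$. It belongs to the class, and its regret is at least $cH\sigma^2q(q+\log K)/x_q$. Finally,
$$\sum_{i=1}^d\frac{i+\log K}{x_i}\le(1+\log d)\max_{q\le d}\frac{q(q+\log K)}{x_q},$$
and the maximum is attained at some $q\ge16$ because $x_1=\dots=x_{16}$. $\square$
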